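\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,graphicx}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\tL}{\mathcal{L}}
\newcommand{\tP}{\mathcal{P}}
\newcommand{\tS}{\mathcal{S}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mr}{\bm{r}}
\newcommand{\trueT}{\Theta^{\mathrm{true}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}

\title{Tensor denoising from ordinal observations:\\ a short proof by averaging}
\author{Claude}
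\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings, graded connection strengths and quantized signals are naturally stored as tensors with ordinal entries. Lee and Wang (2020) bounded the mean squared error of the rank-constrained maximum likelihood estimator for such data. We give a short, self-contained proof of their theorem. The score is a multilinear form in the Tucker core and factors, and one application of Jensen's inequality bounds its maximum by an exponential average. Tensor nuclear norms, tensor spectral norms and covering numbers all drop out of the argument. For an order-$K$ tensor of dimension $d$ and rank $r$ in each mode, the proof also sharpens the factor $r^{K-1}d$ in the error bound to $r^K+rd$. A consistency guarantee for tensor completion follows from the same lemma.
\end{abstract}

\section{Introduction}
Many multiway datasets record an ordered category in each cell. A listener rates a song in a given context, or a pair of brain regions is graded as weakly, moderately or strongly connected in a given subject. Two statistical tasks arise when such data are driven by a low-rank signal tensor. In denoising, every cell is observed and the signal is to be estimated. In completion, the same must be done from a sample of cells.

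\citet{lee2020} studied both tasks under a cumulative link model. Their main result, Theorem~4.1, bounds the mean squared error of the rank-constrained maximum likelihood estimator by a multiple of $r_{\max}^{K-1}\sum_kd_k/\prod_kd_k$. Here $d_1,\ldots,d_K$ are the dimensions and $r_{\max}$ is the largest Tucker rank. For equal dimensions and bounded rank the rate is $d^{-(K-1)}$, the square of the rate obtained for binary tensors by \citet{ghadermarzy2018}.

A Taylor expansion reduces the theorem to one question: how large can the inner product of a noise tensor with a low-rank tensor of unit norm be? Lee and Wang answer it through four outside results. These are a nuclear decomposition \citep{friedland2018}, an inequality between norms of unfoldings \citep{wang2017}, the invariance of norms under passage to the Tucker core \citep{jiang2017}, and a bound on the spectral norm of a random tensor, which is proved by covering \citep{tomioka2014}.

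\begin{table}[ht]
\resizebox{\textwidth}{!}{
\begin{tabular}{l|cccc}
&\citet{lee2020}&Nets on Tucker factors&Net-free spectral bounds&This paper\\
\hline
Reduction to rank-one tensors&needed&--&needed&--\\
\hline
Covering numbers and rounding error&needed&needed&--&--\\
\hline
Relative entropy or high moments&--&--&needed&--\\
\hline
Order of the squared Frobenius error&$r^{K-1}d$&$r^K+rd$&$r^{K-1}d$&$r^K+rd$
\end{tabular}}
\caption{Ways of bounding the noise term, for fixed order $K$ with dimension $d$ and rank $r$ in each mode. The two middle columns show what results when the techniques of \citet{han2022}, or of \citet{adenali2025} and \citet{dartois2026}, are adapted to the ordinal model.}\label{tab:compare}
\end{table}

{\bf Our contributions.} We prove the theorem of Lee and Wang in full, for all orders, dimensions and ranks, and with an explicit constant. We keep their Taylor step and replace everything after it by one observation. Shrink the set of Tucker parameters toward the point at which the noise term is largest. By multilinearity, the average of the noise term over the small copy is \emph{exactly} a known multiple of its maximum. The copy also fills a known fraction of the whole set, wherever the maximizer lies. The maximum is therefore controlled by the value at one uniformly random point, chosen independently of the data. The argument takes about a page (Sections~\ref{sec:average} and~\ref{sec:mainproof}), and the only probability inequalities it uses are those of Jensen, Markov and Hoeffding. Table~\ref{tab:compare} compares it with the alternatives.

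The most direct earlier route that we know places nets on the Tucker core and factors; see \citet{mu2014} and \citet[Lemma~E.5]{han2022}. We take our parametrization from that work, and the rank dependence $r^K+rd$ is already known there for other observation models. A net proof has to bound covering numbers, round the maximizer one block at a time, absorb the rounding error into the supremum, and take a union bound. These steps have no counterpart here, because nothing is approximated. For the spectral norm, nets have been avoided by Gaussian smoothing \citep{adenali2025} and by high moments over spheres \citep{dartois2026}. Both bounds concern rank-one test tensors, so they would still have to be combined with a reduction from Tucker rank to rank one.

Averaging in place of discretizing is an established idea of the PAC-Bayesian method \citep{audibert2011,oliveira2016}. The closest precedent is \citet[proof of Proposition~2]{zhivotovskiy2024}, who bounds a sample covariance matrix by averaging a bilinear form over small Euclidean balls inside larger ones. Our Lemma~\ref{lem:average} is a version of that device for multilinear forms and arbitrary norms, with a pointwise comparison of densities in place of the entropy duality. Older relatives are the comparison of a maximum with an exponential integral in \citet{salem1954}, and the shrinking of a convex set toward an optimum in \citet{blum1999}. What we add is to average over the core and all the factor matrices at once, which removes both the nets and the reduction to rank one.

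\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and index the entries of a tensor $\tA\in\R^{d_1\times\cdots\times d_K}$ by $\omega\in[d_1]\times\cdots\times[d_K]$. The entrywise inner product is $\langle\cdot,\cdot\rangle$, the associated Frobenius norm is $\norm{\cdot}_F$, and $\norm{\cdot}_\infty$ is the largest absolute entry. The operator norm of a matrix is $\norm{\cdot}_{\mathrm{op}}$.

The unfolding $\tA_{(k)}$ is the matrix with $d_k$ rows whose columns are the mode-$k$ fibers of $\tA$. For $\mr=(r_1,\ldots,r_K)\in\mathbb{N}_+^K$, the Tucker rank condition $\rank(\tA)\le\mr$ means that $\rank(\tA_{(k)})\le r_k$ for every $k$. The mode-$k$ product is defined by $(\tA\times_k\mM)_{(k)}=\mM\tA_{(k)}$. Products along different modes commute, and the definition gives
\begin{equation}\label{eq:contract}
\norm{\tA\times_k\mM}_F\le\norm{\mM}_{\mathrm{op}}\norm{\tA}_F.
\end{equation}
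Following \citet{lee2020}, ``with very high probability'' means that the failure probability decays faster than every power of $\min_kd_k$.

\section{Model formulation}
\subsection{Observation model}
Fix $L\ge2$ levels, a link function $f$, and cut-off points $-\infty=b_0<b_1<\cdots<b_L=\infty$. Given a signal tensor $\Theta=(\theta_\omega)$, the cumulative link model \citep{mccullagh1980} generates independent responses with
\begin{equation}\label{eq:model}
\PP(y_\omega=\ell)=p_\ell(\theta_\omega),\qquad p_\ell(\theta)=f(b_\ell-\theta)-f(b_{\ell-1}-\theta),\qquad \ell\in[L].
\end{equation}
As in the theorem of Lee and Wang, the link and the cut-off points are known, and the link obeys the following condition.

\begin{assumption}\label{ass:link}
The link $f$ is twice differentiable and increases strictly from $f(-\infty)=0$ to $f(\infty)=1$. Its derivative is even and strictly log-concave.
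\end{assumption}

\subsection{Problem 1: Tensor denoising}
The true signal $\trueT$ belongs to
\[
\tP=\left\{\Theta\in\R^{d_1\times\cdots\times d_K}\colon\rank(\Theta)\le\mr,\ \norm{\Theta}_\infty\le\alpha\right\},
\]
where $\alpha>0$. One response is observed at every index, and the loss is
\[
\mathrm{MSE}(\hat\Theta,\trueT)=\frac{\norm{\hat\Theta-\trueT}_F^2}{\prod_kd_k}.
\]

\subsection{Problem 2: Tensor completion}\label{sec:sampling}
Here $n$ indices are drawn independently from an arbitrary distribution $\Pi=(\pi_\omega)$. The error is measured by $\norm{\Theta}_{F,\Pi}^2=\sum_\omega\pi_\omega\theta_\omega^2$. We adopt the convention that each draw produces a fresh response from~\eqref{eq:model}. Some such convention is necessary for arbitrary $\Pi$, since copies of a single response cannot determine $\theta_\omega$.

\section{Rank-constrained M-estimator}
Let $\Omega$ list the observed indices, with repetitions in Problem~2. The estimator is
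\begin{equation}\label{eq:estimator}
\hat\Theta\in\operatorname*{arg\,max}_{\Theta\in\tP}\tL(\Theta),\qquad \tL(\Theta)=\sum_{\omega\in\Omega}\log p_{y_\omega}(\theta_\omega).
\end{equation}
The maximum is attained because $\tP$ is compact. The link enters the bounds through
\begin{equation}\label{eq:UL}
U_\alpha=\max_{\ell\in[L],\,|\theta|\le\alpha}\left|(\log p_\ell)'(\theta)\right|,\qquad
L_\alpha=\min_{\ell\in[L],\,|\theta|\le\alpha}\left[-(\log p_\ell)''(\theta)\right].
\end{equation}
These are the constants of \citet{lee2020}, who express them through $g_\ell(\theta)=p_\ell(-\theta)$. They note that both are positive under Assumption~\ref{ass:link}, and Lemma~\ref{lem:positive} records a verification.

\subsection{Estimation error for tensor denoising}
Inequality~\eqref{eq:rate} below is Theorem~4.1 of \citet{lee2020}. The proof yields the sharper inequality~\eqref{eq:sharp} on the way. Put $r_{\max}=\max_kr_k$ and
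\begin{equation}\label{eq:m}
m=\prod_k(2r_k)+\sum_k2r_kd_k,
\end{equation}
the number of entries in the core and factors of a Tucker decomposition of rank $2\mr$.

\begin{thm}[Statistical convergence]\label{thm:rate}
Let $\tY\in[L]^{d_1\times\cdots\times d_K}$ follow model~\eqref{eq:model} with signal $\trueT\in\tP$. For every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:sharp}
\norm{\hat\Theta-\trueT}_F^2\le\frac{60\,U_\alpha^2}{L_\alpha^2}\big(m\log(K+2)+t\big).
\end{equation}
In particular, with probability at least $1-\exp(-\sum_kd_k)$, and so with very high probability,
\begin{equation}\label{eq:rate}
\mathrm{MSE}(\hat\Theta,\trueT)\le\min\left(4\alpha^2,\ \frac{c_1U_\alpha^2r_{\max}^{K-1}}{L_\alpha^2}\,\frac{\sum_kd_k}{\prod_kd_k}\right),
\end{equation}
where $c_1=60\{(2^K+2)\log(K+2)+1\}$. Each bound holds simultaneously for all $\hat\Theta\in\tP$ with $\tL(\hat\Theta)\ge\tL(\trueT)$, including the estimator~\eqref{eq:estimator}.
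\end{thm}

With dimension $d$ and rank $r$ in every mode, \eqref{eq:sharp} gives a mean squared error of order $(r^K+rd)/d^K$. This is of smaller order than the second term in~\eqref{eq:rate} when $K\ge3$ and $1\ll r\ll d$.

\begin{rmk}
The minimax lower bound of \citet[Theorem~4.2]{lee2020} is a separate result, which we do not reprove. It shows that the dependence of~\eqref{eq:rate} on the dimensions is optimal at bounded rank. Its factor $r_{\max}d_{\max}$ needs care when the ranks are unequal. For dimensions $(d^2,d,d)$ and ranks $(1,r,r)$ with $r\le d$, that factor is $rd^2$, whereas $m\le14d^2$. By~\eqref{eq:sharp}, the lower bound cannot hold for these shapes with a constant free of $r$.
\end{rmk}

\subsection{Sample complexity for tensor completion}
The next result is a second use of the averaging lemma and plays no part in the proof of Theorem~\ref{thm:rate}.

\begin{thm}[Completion]\label{thm:completion}
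Let $\trueT\in\tP$, draw $n$ observations as in Section~\ref{sec:sampling}, and put $a=2\alpha\prod_k(2r_k)$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\norm{\hat\Theta-\trueT}_{F,\Pi}^2\le8a\left(a+\frac{U_\alpha}{L_\alpha}\right)\sqrt{\frac{2m\log(2K+3)+t}{n}}.
\]
\end{thm}

Take $t=\sum_kd_k$ and keep the rank bounded. With very high probability, the error then tends to zero as $n/\sum_kd_k\to\infty$. This is the conclusion of \citet[Theorem~4.3]{lee2020}, obtained here without the atomic norm estimates of \citet{ghadermarzy2019}.

\section{Proofs}
Sections~\ref{sec:average} and~\ref{sec:mainproof} prove Theorem~\ref{thm:rate}. The form of Hoeffding's lemma used there is stated and proved as Lemma~\ref{lem:hoeffding}.

\subsection{Maximum of a random multilinear form}\label{sec:average}
\begin{lem}[Averaging]\label{lem:average}
Let $B=B_1\times\cdots\times B_q$ be a product of closed unit balls of real normed spaces whose dimensions sum to $m$. Let $F(x_1,\ldots,x_q)$ be a random function that is linear in each block $x_j$. Suppose that, for some $\sigma>0$,
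\[
\E e^{\lambda F(x)}\le e^{\lambda^2\sigma^2/2}\quad\text{for all }x\in B\text{ and }\lambda>0.
\]
Then, for every $t>0$, with probability at least $1-e^{-t}$,
\[
\max_{x\in B}F(x)\le e\sigma\sqrt{2u},\qquad\text{where }u=m\log(q+1)+t.
\]
\end{lem}

\begin{proof}
Let $X$ be uniform on $B$ and independent of $F$. Fix a realization of $F$, let $x\in B$ attain $W=\max_BF\ge F(0)=0$, and set
\[
Z=\frac{qx+X}{q+1}.
\]
The blocks of $X$ are independent and have mean zero, so multilinearity gives
\[
\E_XF(Z)=\Big(\frac{q}{q+1}\Big)^qF(x)\ge\frac We.
\]
Moreover, $Z$ is uniform on a copy of $B$ scaled by $1/(q+1)$, and this copy lies in $B$ by convexity. The density of $Z$ is thus at most $(q+1)^m$ times that of $X$. By Jensen's inequality,
\[
e^{\lambda W/e}\le\E_Xe^{\lambda F(Z)}\le(q+1)^m\,\E_Xe^{\lambda F(X)}.
\]
The right side no longer involves the maximizer. Taking the expectation over $F$ and exchanging the two expectations gives $\E e^{\lambda W/e}\le(q+1)^me^{\lambda^2\sigma^2/2}$. Markov's inequality with $\lambda=\sqrt{2u}/\sigma$ now yields
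\[
\PP\big(W>e\sigma\sqrt{2u}\big)\le(q+1)^me^{u-2u}=e^{-t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:mainproof}
\begin{proof}
Let $\hat\Theta\in\tP$ satisfy $\tL(\hat\Theta)\ge\tL(\trueT)$, and put $\Delta=\hat\Theta-\trueT$. We may assume $\Delta\ne0$.

\emph{Step 1: Taylor expansion.} Let $\tS$ be the score tensor, with entries $s_\omega=(\log p_{y_\omega})'(\theta^{\mathrm{true}}_\omega)$. These are independent and bounded by $U_\alpha$ in absolute value. They have mean $\sum_\ell p_\ell'(\theta_\omega^{\mathrm{true}})=0$, since $\sum_\ell p_\ell\equiv1$. Taylor's theorem on $[-\alpha,\alpha]$, applied to each entry, gives
\begin{equation}\label{eq:taylor}
0\le\tL(\hat\Theta)-\tL(\trueT)\le\langle\tS,\Delta\rangle-\frac{L_\alpha}{2}\norm{\Delta}_F^2.
\end{equation}
Hence $\norm{\Delta}_F\le(2/L_\alpha)\langle\tS,\tA\rangle$, where $\tA=\Delta/\norm{\Delta}_F$ has unit norm and rank at most $2\mr$.

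\emph{Step 2: Tucker parameters.} For $x=(\tC,\mM_1,\ldots,\mM_K)$ with $\tC\in\R^{2r_1\times\cdots\times2r_K}$ and $\mM_k\in\R^{d_k\times2r_k}$, define
\begin{equation}\label{eq:tucker}
T(x)=\tC\times_1\mM_1\cdots\times_K\mM_K,\qquad
B=\left\{x\colon\norm{\tC}_F\le1,\ \norm{\mM_k}_{\mathrm{op}}\le1\text{ for all }k\right\}.
\end{equation}
The set $B$ is a product of $K+1$ unit balls of total dimension $m$. The map $T$ is linear in each block, and $\norm{T(x)}_F\le1$ on $B$ by~\eqref{eq:contract}.

We have $\tA\in T(B)$. Indeed, let the columns of $\mM_k$ be an orthonormal basis of the column space of $\tA_{(k)}$, padded with zero columns, and let $\tC=\tA\times_1\mM_1^T\cdots\times_K\mM_K^T$. This point $x$ lies in $B$ by~\eqref{eq:contract}, and $T(x)=\tA$ because $\tA\times_k\mM_k\mM_k^T=\tA$ for each $k$.

\emph{Step 3: Averaging.} By Hoeffding's lemma, $F(x)=\langle\tS,T(x)\rangle$ satisfies the hypothesis of Lemma~\ref{lem:average} with $q=K+1$ and $\sigma=U_\alpha$. So, on an event of probability at least $1-e^{-t}$ that does not depend on the choice of $\hat\Theta$,
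\[
\norm{\Delta}_F\le\frac{2}{L_\alpha}\max_BF\le\frac{2eU_\alpha}{L_\alpha}\sqrt{2\big(m\log(K+2)+t\big)}.
\]
Squaring proves~\eqref{eq:sharp}, as $8e^2<60$.

To deduce~\eqref{eq:rate}, we may assume that $r_1\le d_1$, and that $r_1=1$ if $K=1$, because lowering $r_1$ in this way leaves $\tP$ unchanged. Then $m\le(2^K+2)r_{\max}^{K-1}\sum_kd_k$. Take $t=\sum_kd_k$ and divide by $\prod_kd_k$. The bound $4\alpha^2$ holds because $\norm{\Delta}_\infty\le2\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:completion}}
\begin{proof}
Keep the map $T$ of~\eqref{eq:tucker}, and replace $B$ by the product of cubes
\begin{equation}\label{eq:cubes}
B'=\left\{x\colon\norm{\tC}_\infty\le2\alpha,\ \norm{\mM_k}_\infty\le1\text{ for all }k\right\}.
\end{equation}
Each cube is the unit ball of a norm, and $\norm{T(x)}_\infty\le a$ on $B'$. Write $(\omega_i,y_i)$, $i\in[n]$, for the observations, and put $s_i=(\log p_{y_i})'(\theta_{\omega_i}^{\mathrm{true}})$. Consider the multilinear forms
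\[
F_1(x)=\sum_{i=1}^ns_iT(x)_{\omega_i},\qquad
F_2(x,x')=\sum_{i=1}^n\Big[\sum_\omega\pi_\omega T(x)_\omega T(x')_\omega-T(x)_{\omega_i}T(x')_{\omega_i}\Big]
\]
on $B'$ and $B'\times B'$. They have $K+1$ and $2K+2$ blocks, of total dimension $m$ and $2m$. At a fixed argument, each is a sum of $n$ independent centered terms, bounded by $U_\alpha a$ and $2a^2$ respectively. Let $u=2m\log(2K+3)+t$. By Lemmas~\ref{lem:average} and~\ref{lem:hoeffding}, with probability at least $1-2e^{-t}$,
\[
\max F_1\le eU_\alpha a\sqrt{2nu}\qquad\text{and}\qquad\max F_2\le2ea^2\sqrt{2nu}.
\]
By Lemma~\ref{lem:maxvol}, $\Delta=\hat\Theta-\trueT$ equals $T(x)$ for some $x\in B'$. The expansion~\eqref{eq:taylor}, taken over the $n$ observations, gives $\sum_i\Delta_{\omega_i}^2\le(2/L_\alpha)F_1(x)$. Therefore
\[
n\norm{\Delta}_{F,\Pi}^2=F_2(x,x)+\sum_i\Delta_{\omega_i}^2\le2ea\Big(a+\frac{U_\alpha}{L_\alpha}\Big)\sqrt{2nu}.
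\]
Divide by $n$ and use $2\sqrt2\,e<8$.
\end{proof}

\section{Conclusions}
The error bound for ordinal tensor denoising follows from a Taylor expansion, the Tucker decomposition and one average. Low rank enters only through the number $m$ of Tucker parameters, which is why the proof also gives the sharper rank dependence. Changing the norms on the parameters gives the completion bound. We have not treated unknown cut-off points, or the computational problem of finding a feasible tensor whose likelihood is at least that of the truth.

\appendix
\section*{Appendix}
\section{Auxiliary lemmas}
The following facts are standard, and proofs are included for completeness.

\begin{lem}[\citealp{hoeffding1963}]\label{lem:hoeffding}
Let $\xi_i$ be finitely many independent centered random variables with $|\xi_i|\le c_i$. Then $\E\exp(\lambda\sum_i\xi_i)\le\exp(\lambda^2\sum_ic_i^2/2)$ for all $\lambda\in\R$.
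\end{lem}
\begin{proof}
For $c_i>0$, convexity gives $e^{\lambda\xi_i}\le\cosh(\lambda c_i)+(\xi_i/c_i)\sinh(\lambda c_i)$. Take expectations, use $\cosh z\le e^{z^2/2}$, and multiply over $i$.
\end{proof}

The next lemma is used only for completion. Its proof is the maximal volume argument; see \citet{goreinov2001}.

\begin{lem}[Bounded Tucker factors]\label{lem:maxvol}
If $\rank(\Delta)\le2\mr$ and $\norm{\Delta}_\infty\le2\alpha$, then $\Delta\in T(B')$, with $T$ and $B'$ as in~\eqref{eq:tucker} and~\eqref{eq:cubes}.
\end{lem}
\begin{proof}
Assume $\Delta\neq0$, and let the columns of $\mA_k$ form a basis of the column space of $\Delta_{(k)}$. Choose a row-selection matrix $\mE_k$ for which the square matrix $\mE_k\mA_k$ has the largest absolute determinant. By Cramer's rule, $\mM_k=\mA_k(\mE_k\mA_k)^{-1}$ has entries in $[-1,1]$. Also $\mM_k\mE_k\Delta_{(k)}=\Delta_{(k)}$. Hence $\Delta=\tC\times_1\mM_1\cdots\times_K\mM_K$, where $\tC=\Delta\times_1\mE_1\cdots\times_K\mE_K$ is a subtensor of $\Delta$. Pad the core and factors with zeros.
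\end{proof}

The last lemma confirms that the bounds are not vacuous.

\begin{lem}[Constants of the link]\label{lem:positive}
Under Assumption~\ref{ass:link}, the constants in~\eqref{eq:UL} are finite and positive.
\end{lem}
\begin{proof}
Let $h=f'$. The set $\{h>0\}$ is a dense interval, so it is all of $\R$. The function $\psi=(\log h)'$ is the derivative of a strictly concave function, so it is strictly decreasing and continuous. Thus each $p_\ell$ is positive and twice continuously differentiable. Being log-concave and integrable, $h$ vanishes at $\pm\infty$. Put $v=b_{\ell-1}-\theta$ and $w=b_\ell-\theta$. From $p_\ell=\int_v^wh$ and $-p_\ell'=h(w)-h(v)=\int_v^w\psi h$ we obtain
\[
(p_\ell')^2-p_\ell p_\ell''=h(w)\int_v^w\big(\psi-\psi(w)\big)h+h(v)\int_v^w\big(\psi(v)-\psi\big)h>0,
\]
where a term belonging to an infinite endpoint is omitted. So $(\log p_\ell)''$ is continuous and negative, and both claims follow by compactness of $[-\alpha,\alpha]$.
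\end{proof}

\end{document}
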